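# Beyond Single Components: A Width-Free Efron–Stein Inequality for Replacement and Deletion in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpretability and pruning methods score hidden components one at a time and then intervene on many at once. For independent variables the Efron–Stein inequality justifies this step, but for hidden activations it fails. We prove that it is restored by *recentring*, that is, by resetting biases so that every unit keeps its mean preactivation. We treat smooth networks of fixed depth with bounded operator norms, bounded mean preactivations, inputs satisfying a Poincaré inequality, and a small Gaussian noise at each unit. The weights are otherwise arbitrary. For every set of units, in any layers, the recentred swap index, the recentred zero-ablation index and the sum of the single-unit indices agree up to constants independent of the width and of the set. More generally, the error of an arbitrarily large recentred weight edit is equivalent to a quadratic form computed from gradients of the unedited network. We also give pruning certificates for noiseless networks, and counterexamples showing that recentring and the norm, concentration and noise hypotheses cannot be dropped.

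## 1 Introduction

Circuit analysis and pruning both use measurements on individual components to predict a joint intervention. Guo, Du and Chen (2026) put such measurements on a variance scale. Their Interchange-Group Sobol Decomposition (IGSD) gives each component two indices, one from replacing its activation with that of a donor prompt and one from zeroing it. They use the pair to distinguish transported *content* from computational *substrate*, and suggest pruning components that play neither role. For independent variables this suggestion is a theorem, because the total Sobol index of a group is at most the sum of its members' indices (Efron and Stein, 1981). Hidden activations, however, are computed from one another. The IGSD analysis bridges this gap by assuming approximate factorization of their law and a locally linear readout.

A four-layer tanh network of width $O(n)$ shows what can go wrong (Appendix C). It has a set of $n^{3/4}$ units whose swap and zero indices sum to $O(n^{-1/4})$. Yet swapping or zeroing them together removes, in the limit, all dependence of the output on the input. Each intervention slightly shifts the mean of a downstream unit, and together the shifts saturate it. If the means are put back, the joint index drops to $O(n^{-1/4})$.

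We show that this repair works for every network in a broad class. Any intervention splits into a prompt-independent shift of thresholds and a remainder. The shift can be catastrophic under either operator. Up to constants, the remainder is additive over units, is the same for replacement and deletion, and is determined by first derivatives of the clean network. The intervention need not be small. It may remove half of every layer.

There are three contributions. (1) We prove a two-sided, width-free estimate for the error of any recentred weight edit (Theorem 1). (2) We deduce an Efron–Stein inequality and its converse for hidden units, without assuming independence of activations or local linearity (Theorem 2), and we give certificates for noiseless networks (Theorem 3). (3) We show that single-unit rankings prune optimally up to a constant and that non-Gaussian outputs force an influential unit (Corollaries 1 and 2). Proposition 1 shows what fails without the hypotheses.

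## 2 Related Work and Setup

### 2.1 Related work

**Joint interventions.** Vaidyanathan et al. (2026) expand a joint patching effect into interactions over all subsets and show that individual scores need not predict it. Attribution patching approximates single effects by gradients (Kramár et al., 2024). Zhang and Wang (2026) bound and correct its error for one component and one input. We control the combined effect of interactions of all orders, uniformly over sets.

**Pruning and quantization.** Local quadratic proxies go back to LeCun et al. (1989). The matrix in ours is the backward factor of Martens and Grosse (2015), taken jointly across layers. The closest guarantee we know is the linearity theorem of Malinovskii et al. (2024), which gives additivity across layers for sufficiently small perturbations under a structural assumption on the Hessian. Error-propagation bounds (Dong et al., 2017; Liebenwein et al., 2020) allow finite edits but are one-sided. Koyuncu (2026) describes magnitude pruning in a Gaussian limit, and Wang et al. (2026) construct compressed networks of width-independent size. Restoring activation statistics is an established practice (Nagel et al., 2019; Jordan et al., 2023). Our contribution is the proof that restoring means makes the local proxy valid globally.

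**Variance-based sensitivity.** Sobol' and Kucherenko (2009) bound indices of independent inputs by derivatives. Our proofs use iterated Poincaré-type inequalities, as in Adamczak and Wolff (2015), and Gaussian integration by parts of the kind used by Nourdin and Poly (2013). Lemma 3 is an analogue, for backpropagated gradients, of the moment and small-ball inequalities for polynomials of Carbery and Wright (2001).

### 2.2 Setup

A network has $K$ units, listed in order of their layers $\ell(k)\in\{1,\dots,L\}$. A matrix $W$ is *layered* if $W_{kj}=0$ unless $\ell(j)<\ell(k)$. Preactivations $z$ and activations $h$ satisfy

$$
z=b+\omega+Wh,\qquad h=\sigma(z),\qquad \omega=X+s\xi. \tag{1}
$$

Here $X\in\mathbb R^K$ is the direct contribution of a random prompt, $\xi$ is an independent standard Gaussian vector, and $s$ is the noise level. The output is $Y=z_o$ for a fixed unit $o$. Vector outputs are handled by summing over coordinates.

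Skip connections and shared weights are allowed. The form (1) therefore includes residual and convolutional networks, and transformers with ungated MLPs whose attention patterns and normalization scales are held fixed. We write

$$
G=\mathbb E\big[\nabla_\omega Y\,\nabla_\omega Y^{\top}\big],\qquad
\gamma_g=\mathbb E\Big(\frac{\partial Y}{\partial h_g}\Big)^2,\qquad
\Gamma(S)=\sum_{g\in S}\gamma_g ,
$$

where $\partial Y/\partial h_g$ is the derivative computed by backpropagation.

## 3 Separating Content from Substrate by Recentring

### 3.1 Raw and recentred interventions

Let $S$ be a set of units not containing $o$. The zero intervention replaces $h_S$ by $0$. The swap intervention replaces $h_S$ by its value in an independent donor run. All other units are recomputed, giving $Y_{\mathrm{zero},S}$ and $Y_{\mathrm{swap},S}$. With the normalization of Guo et al., the *raw* indices are

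$$
\mathrm{ST}_{\bullet}(S)=\frac{\mathbb E(Y-Y_{\bullet,S})^2}{2\operatorname{Var}Y},\qquad \bullet\in\{\mathrm{swap},\mathrm{zero}\}.
$$

To *recentre* a modified network is to choose its biases so that every preactivation has its original mean. These biases are determined uniquely, layer by layer, without labels or optimization. We denote recentred outputs and indices by $Y^c_{\bullet,S}$ and $\mathrm{ST}^c_\bullet(S)$. Then

$$
Y-Y_{\bullet,S}=\underbrace{(Y-Y^c_{\bullet,S})}_{\text{content}}+\underbrace{(Y^c_{\bullet,S}-Y_{\bullet,S})}_{\text{substrate}} .
$$

The second term is the damage that constants undo. This decomposition needs no latent model.

### 3.2 Theoretical guarantees

Appendix B states and proves three theorems. They assume a smooth nonlinear activation, bounds $\|W\|_{\rm op}\le B$ and $|\mathbb Ez_k|\le B$, and a Poincaré inequality for $\omega$ with constant $B^2$. The first two also require $s>0$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $(\sigma,B,L,s)$.

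First, replace $W$ by any layered $W'$ with $\|W'\|_{\rm op}\le B$, and recentre. The new output $Y'$ satisfies (Theorem 1)

$$
\mathbb E(Y-Y')^2\ \asymp\ \operatorname{tr}\!\big[(W-W')^{\top}G\,(W-W')\big].
$$

This covers pruning, quantization, low-rank compression and rewiring.

Second, for every set $S$ (Theorem 2),

$$
\mathrm{ST}^c_{\rm swap}(S)\ \asymp\ \mathrm{ST}^c_{\rm zero}(S)\ \asymp\ \sum_{g\in S}\mathrm{ST}_{\rm swap}(g)\ \asymp\ \sum_{g\in S}\mathrm{ST}_{\rm zero}(g)\ \asymp\ \Gamma(S).
$$

Finally, a noiseless network has two additive, width-free pruning certificates (Theorem 3). One uses chains of gradients. The other uses ordinary scores measured on a noisy copy, at an additive cost $O(s^2)$.

The main obstacle is that a gradient may be small because large contributions cancel, and an intervention may upset the cancellation. We show that backpropagated gradients satisfy a reverse Poincaré inequality, which forces a gradient to dominate the sum of its squared two-step contributions:

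$$
\sum_i\mathbb E\Big(\frac{\partial Y}{\partial h_i}\Big)^2\,\mathbb E\Big(\frac{\partial z_i}{\partial h_g}\Big)^2\ \lesssim\ \mathbb E\Big(\frac{\partial Y}{\partial h_g}\Big)^2 .
$$

After recentring, the nonlinear error is governed by sums of exactly this form.

## 4 Consequences

### 4.1 Certified pruning

Raw indices measured on groups, such as whole MLP blocks, certify recentred pruning of their union. It suffices that *one* of the two indices be small for each group. Removing the $m$ lowest-ranked units and recentring is within a constant factor of the best removal of $m$ units followed by arbitrary retraining. Moreover, $O(\log K)$ backward passes determine the recentred indices of all groups up to constants (Corollary 1).

### 4.2 Localization

Suppose the input is Gaussian and the output is a fixed distance from every normal law, as happens for a margin concentrated near two values. Then some single unit has a swap index bounded below independently of width (Corollary 2). In this class of networks, a confident decision cannot be spread thinly over all units.

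## 5 Discussion and Limitations

Within our assumptions, replacement and deletion measure the same quantity up to constants once means are restored. Any gap between them that grows with width is due to the threshold shift. This is compatible with the moderate ratios reported by Guo et al. Indeed, the quadratic form of Theorem 1 is always exactly twice as large for a swap as for a deletion.

The main limitation is the size of the constants. We do not estimate them, and they deteriorate with depth and as $s\to0$. The theorems establish uniformity in width but give no numerical certificate for a particular language model. The lower bounds concern the noisy output, and so count the loss of a unit's own noise as error.

The architecture class is also restricted. The proofs do not cover ReLU, gated units, prompt-dependent attention or live normalization. Recentring needs a separate bias for each unit. Prompt distributions with widely separated clusters need not satisfy the concentration assumption, and may have to be recentred cluster by cluster.

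## Appendix

**Organization.**

| Appendix | Content |
|---|---|
| A | Notation |
| B.1 | Assumptions and lemmas on gradients |
| B.2–B.4 | Theorems 1–3 and Corollaries 1–2 |
| C | Counterexamples |

## A Notation

The symbol $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\nabla$ differentiates in $\omega$. For $p\in\{2,4,8,\dots\}$ put

$$
\|F\|_p=(\mathbb E|F|^p)^{1/p},\qquad |F|_m^2=\sum_{r=0}^m|\nabla^rF|^2,\qquad \|F\|_{m,p}=\big\||F|_m\big\|_p .
$$

Implicit constants may also depend on $m$ and $p$.

Let $d_i=\sigma'(z_i)$, $D=\operatorname{diag}(d)$, and

$$
J=(I-WD)^{-1}=\sum_{r<L}(WD)^r,\qquad T=JW,\qquad\text{so that}\quad J=I+TD .
$$

Row $k$ of $J$ is $\nabla z_k$. Also $T_{ki}=\partial z_k/\partial h_i$, which vanishes unless $\ell(i)<\ell(k)$, and $\gamma_g=\|T_{og}\|_2^2$.

The entries of $J$ and $T$ are polynomials in $d$ of degree below $L$. Write $\partial_i$ for the formal derivative in $d_i$. Differentiating the inverse and using the chain rule gives

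$$
\partial_iJ_{kj}=T_{ki}J_{ij},\qquad
\nabla^2z_k=J^\top\Lambda_kJ,\qquad
\Lambda_k=\operatorname{diag}\big(T_{ki}\,\sigma''(z_i)\big)_i . \tag{2}
$$

A prime on $z,d,D,J$ or $\Lambda_k$ refers to the modified network.

## B Theoretical Foundations

### B.1 Assumptions and Regularity of Gradients

**Assumption 1 (Smooth nonlinearity).** The function $\sigma$ is $C^\infty$, each derivative of order at least one is bounded, and $\sigma''\ne0$ almost everywhere.

**Assumption 2 (Bounded scale).** $\|W\|_{\rm op}\le B$, and $|\mathbb Ez_k|\le B$ for all $k$.

**Assumption 3 (Input concentration).** $\operatorname{Var}f(\omega)\le B^2\,\mathbb E|\nabla f(\omega)|^2$ for every smooth Lipschitz $f$.

**Assumption 4 (Private noise).** $0<s\le1$.

GELU, SiLU, softplus and tanh satisfy Assumption 1. Assumption 3 holds with a width-free constant if $X$ is a Lipschitz image of a standard Gaussian vector of any dimension.

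It also holds if $X=Ux$, where $\|U\|_{\rm op}\le u$ and $x$ concatenates any number of independent token embeddings of norm at most $R$. To see this, write $s\xi$ in law as $U(\delta\xi')+\xi''$, with $\delta=s/u$ and independent Gaussians $\xi',\xi''$, the first standard. A law on a ball of radius $R$, convolved with $N(0,\delta^2I)$, has Poincaré constant at most $\delta^2e^{4R^2/\delta^2}$ (Bardet et al., 2018). Poincaré constants tensorize, which gives the claim.

**Standard inequalities.** See Bakry et al. (2014) for background. Assumption 3 implies that $\omega$ has all moments and that

$$
\|F-\mathbb EF\|_p\lesssim\|\nabla F\|_p . \tag{3}
$$

Indeed, for centred $F$ and $p\ge4$, applying it to $F^{p/2}$ gives $\|F\|_p^p\le\|F\|_{p/2}^p+C\|F\|_p^{p-2}\|\nabla F\|_p^2$, and (3) follows by induction on $p$.

Let $\mathcal L_S=\sum_{i\in S}(\xi_i\partial_{\xi_i}-\partial_{\xi_i}^2)$ and $\mathcal L=\mathcal L_{\{1,\dots,K\}}$. Gaussian integration by parts, conditional on $X$, gives

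$$
\mathbb E[F_1\mathcal L_SF]=s^2\,\mathbb E\langle\nabla_SF_1,\nabla_SF\rangle,\qquad
\|\mathcal L_SF\|_2^2=s^2\|\nabla_SF\|_2^2+s^4\|\nabla_S^2F\|_2^2 . \tag{4}
$$

If $a_n$ is the squared norm of the degree-$n$ Hermite component of $F$ in $\xi$, then $s^{2r}\|\nabla^rF\|_2^2=\sum_n n(n-1)\cdots(n-r+1)\,a_n$. Hence, for every $\eta>0$,

$$
\|\nabla F\|_2+\|\nabla^2F\|_2\le\eta\|\nabla^3F\|_2+C_{\eta,s}\|F\|_2 . \tag{5}
$$

**Lemma 1 (Pointwise bounds).** *We have $\|J\|_{\rm op},\|J^{-1}\|_{\rm op}\lesssim1$. For every $m$, every $i$ and every smooth vector field $v$,*

$$
|d_i|_m\lesssim1,\qquad |J^\top v|_m\lesssim|v|_m,\qquad |\nabla z_i|_m\lesssim1,\qquad |\sigma''(z_i)|_m\lesssim1 .
$$

*The constants do not depend on $s$.*

*Proof.* The operator bounds follow from the formulas for $J$. For the rest, induct on $m$, starting from $|d_i|\lesssim1$. Suppose $|d_i|_m\lesssim1$ for all $i$.

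By Leibniz's rule and $|v|_m^2=\sum_i|v_i|_m^2$, multiplication by $D$ is bounded for $|\cdot|_m$. So is multiplication by the constant matrix $W^\top$, and therefore by $J^\top=\sum_{r<L}(DW^\top)^r$. Taking $v$ to be a basis vector bounds $|\nabla z_i|_m$. The Euclidean norm is multiplicative on tensor products, so the chain rule now bounds $|d_i|_{m+1}$ and $|\sigma''(z_i)|_{m+1}$. ∎

Call a random variable $R$ *regular* if $\|R\|_4\lesssim\|R\|_2$. Call $F$ *spread* if for every $\varepsilon>0$ there is $t>0$, depending only on $(\varepsilon,\sigma,B,L,s)$, such that $\Pr(|F|<t\|F\|_2)\le\varepsilon$. Both notions are understood uniformly over the networks and variables under discussion.

**Lemma 2 (Products).**

*(i) If $F_1,F_2$ are spread and $R$ is regular, then $\|F_1F_2R\|_2\gtrsim\|F_1\|_2\|F_2\|_2\|R\|_2$. One may take $F_2=1$.*

*(ii) The variables $\sigma'(z_i)$ and $\sigma''(z_i)$ are spread, with $L^2$ norms $\asymp1$.*

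*Proof.* (i) Paley–Zygmund gives $\Pr(|R|\ge\|R\|_2/2)\ge c$ with $c\gtrsim1$. Apply spreadness with $\varepsilon=c/3$. With probability at least $c/3$, all three factors are at least fixed multiples of their norms.

(ii) The variable $z_i-s\xi_i$ is independent of $\xi_i$, so $z_i$ has density at most $1/s$. Also $\mathbb Ez_i^2\lesssim1$ by Assumptions 2–3 and Lemma 1. Thus

$$
\Pr(|\sigma''(z_i)|<t)\le Ca^{-2}+s^{-1}\operatorname{Leb}\{|y|\le a:|\sigma''(y)|<t\}.
$$

Choose $a$ large and then $t$ small. Since $\sigma''$ is bounded, both claims follow. The same argument applies to $\sigma'$. Its zero set is null because each of its non-isolated zeros is a zero of $\sigma''$. ∎

**Lemma 3 (Polynomials in the slopes).** *Let $P$ be any polynomial of degree at most $L$, evaluated at $d$, and put $N^2=\sum_i\|\partial_iP\|_2^2$. Uniformly in its coefficients:*

*(i) (Reverse Poincaré inequality) $N\lesssim\|P\|_2$.*

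*(ii) (Equivalence of norms) $\|P\|_{m,p}\lesssim\|P\|_2$ for all $m,p$.*

*(iii) (Small balls) $P$ is spread.*

*Proof.* Induct on the degree. The claims are trivial for constants, so assume them for every $\partial_iP$.

*Step 1 (the gradient has size $N$).* The chain rule gives $\nabla P=J^\top(\sigma''(z_i)\,\partial_iP)_i$. By Lemma 1, Minkowski's inequality in $L^{p/2}$ and the induction hypothesis,

$$
\|\nabla P\|_{m,p}^2\lesssim\sum_i\|\partial_iP\|_{m,p}^2\lesssim N^2 . \tag{6}
$$

Since $J^{-1}$ is bounded, we also have the pointwise inequality

$$
|\nabla P|^2\gtrsim\sum_i\sigma''(z_i)^2(\partial_iP)^2 . \tag{7}
$$

Each $\partial_iP$ is regular, so Lemma 2 gives $\|\nabla P\|_2\gtrsim N$.

*Step 2 (claims (i) and (ii)).* By (4) and (6),

$$
N^2\lesssim\|\nabla P\|_2^2=s^{-2}\,\mathbb E[P\,\mathcal LP]\lesssim\|P\|_2\,N .
$$

This proves (i). Claim (ii) follows from (i), (3) and (6).

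*Step 3 (claim (iii)).* Normalize $\|P\|_2=1$ and fix $\varepsilon\in(0,1)$. Since $\operatorname{Var}P\lesssim N^2$, there is a uniform $N_0>0$ such that $N\le N_0$ implies $\operatorname{Var}P\le\varepsilon/16$. In that case $|\mathbb EP|\ge3/4$, and Chebyshev's inequality gives $\Pr(|P|<1/2)\le\varepsilon$.

Suppose instead that $N>N_0$. By induction and Lemma 2(ii), there is a uniform $\tau>0$ such that every event

$$
E_i=\{|\sigma''(z_i)\,\partial_iP|<\tau\|\partial_iP\|_2\}
$$

has probability at most $\varepsilon/4$. By Markov's inequality, $\sum_i\mathbf 1_{E_i}\|\partial_iP\|_2^2\le N^2/2$ with probability at least $1-\varepsilon/2$. On that event (7) gives $|\nabla P|^2\ge\kappa$, where $\kappa=c\tau^2N_0^2$.

Let $\phi$ clip its argument to $[-t,t]$. By (4) and (ii),

$$
s^2\,\mathbb E\big[|\nabla P|^2\mathbf 1_{\{|P|<t\}}\big]=\mathbb E[\phi(P)\,\mathcal LP]\lesssim t .
$$

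Hence $\Pr(|P|<t)\le\varepsilon/2+Ct/\kappa$, which is at most $\varepsilon$ for a uniform $t>0$. ∎

### B.2 Arbitrary Weight Edits: Statement and Proof

**Theorem 1 (Clean gradients determine the error of a finite edit).** *Let Assumptions 1–4 hold. Let $W'$ be layered with $\|W'\|_{\rm op}\le B$, and let $z'=b'+\omega+W'\sigma(z')$, with $b'$ chosen so that $\mathbb Ez'=\mathbb Ez$. Put $A=W-W'$ and $Y'=z'_o$. There is $C=C(\sigma,B,L,s)$ such that*

$$
C^{-1}\operatorname{tr}(A^\top GA)\ \le\ \mathbb E(Y-Y')^2\ \le\ C\operatorname{tr}(A^\top GA).
$$

*Proof.* The edited network also satisfies Assumptions 1–4. For each unit $k$, let $Q_k$ be row $k$ of $Q=JA$, and set

$$
\Delta_k=z_k-z_k',\qquad q_k=\|Q_k\|_2,\qquad \rho_k^2=\sum_i\|T_{ki}\|_2^2\,q_i^2 .
$$

Since $q_o^2=\operatorname{tr}(A^\top GA)$, it suffices to prove $\|\Delta_k\|_2\asymp q_k$ for every $k$.

*Step 1 (two-step contributions cannot cancel).* By (2), $\partial_iQ_{kj}=T_{ki}Q_{ij}$. By Lemma 3, $T_{ki}$ is spread and $Q_{ij}$ is regular. Lemmas 2(i) and 3(i) give

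$$
\sum_i\|T_{ki}\|_2^2\|Q_{ij}\|_2^2\lesssim\sum_i\|\partial_iQ_{kj}\|_2^2\lesssim\|Q_{kj}\|_2^2 .
$$

Summing over $j$ yields

$$
\rho_k\lesssim q_k . \tag{8}
$$

*Step 2 (an exact identity).* The resolvent identity gives

$$
J-J'=J(WD-W'D')J'=\big(T(D-D')+QD'\big)J' .
$$

Its $k$-th row reads

$$
\nabla\Delta_k=J'^{\top}(v_k+D'Q_k),\qquad v_k=\big(T_{ki}(d_i-d_i')\big)_i . \tag{9}
$$

Moreover, $d_i-d_i'=\Delta_i\int_0^1\sigma''(z_i'+t\Delta_i)\,dt$. By Lemma 1 for both networks and the chain rule, the integrand has bounded $|\cdot|_m$ norm. Therefore

$$
|d_i-d_i'|_m\lesssim|\Delta_i|_m . \tag{10}
$$

*Step 3 (upper bound).* We prove by induction on $\ell(k)$ that

$$
\|\Delta_k\|_{m,p}\lesssim q_k\qquad\text{for all }m,p. \tag{11}
$$

In the first layer both sides vanish. In general, only units in earlier layers contribute to $v_k$. Using (10), the Minkowski and Hölder inequalities, Lemma 3(ii) and the induction hypothesis,

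$$
\|v_k\|_{m,p}^2\lesssim\sum_i\|T_{ki}\|_{m,2p}^2\,\|\Delta_i\|_{m,2p}^2\lesssim\rho_k^2 . \tag{12}
$$

Similarly, $\|D'Q_k\|_{m,p}^2\lesssim\sum_j\|Q_{kj}\|_{m,p}^2\lesssim q_k^2$. Now (8), (9) and Lemma 1 give $\|\nabla\Delta_k\|_{m,p}\lesssim q_k$. Recentring gives $\mathbb E\Delta_k=0$, so (3) completes the proof of (11).

*Step 4 (the Hessian detects upstream errors).* We prove $q_k\lesssim\|\Delta_k\|_2$ by a second induction on $\ell(k)$. By (2),

$$
J^{-\top}(\nabla^2\Delta_k)\,J'^{-1}=\Lambda_kJJ'^{-1}-(J'J^{-1})^{\top}\Lambda_k' .
$$

Both $J$ and $J'$ are lower triangular with unit diagonal, so the last term is upper triangular. The strictly lower triangular part of the right side is therefore

$$
\Lambda_k(JJ'^{-1}-I)=\Lambda_k(J-J')J'^{-1}.
$$

Taking a triangular part does not increase the Euclidean norm. Hence $|\Lambda_k(J-J')|\lesssim|\nabla^2\Delta_k|$ by Lemma 1. Row $i$ of $J-J'$ is $\nabla\Delta_i$, so

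$$
\sum_i\mathbb E\big[T_{ki}^2\,\sigma''(z_i)^2\,|\nabla\Delta_i|^2\big]\lesssim\|\nabla^2\Delta_k\|_2^2 . \tag{13}
$$

For $\ell(i)<\ell(k)$, the bound (11), the induction hypothesis and (3) give

$$
\|\nabla\Delta_i\|_4\lesssim q_i\lesssim\|\Delta_i\|_2\lesssim\|\nabla\Delta_i\|_2 .
$$

Thus $|\nabla\Delta_i|$ is regular, with norm $\asymp q_i$. Applying Lemma 2 to each term of (13) yields

$$
\rho_k\lesssim\|\nabla^2\Delta_k\|_2 . \tag{14}
$$

*Step 5 (lower bound).* Lemma 2, applied to each product $d_j'Q_{kj}$, gives $q_k\lesssim\|D'Q_k\|_2$. By (9), (12) and (14),

$$
q_k\lesssim\|\nabla\Delta_k\|_2+\|v_k\|_2\lesssim\|\nabla\Delta_k\|_2+\|\nabla^2\Delta_k\|_2 .
$$

Combining this with (5) and (11) gives $q_k\le C\eta\,q_k+C'_\eta\|\Delta_k\|_2$, where $C$ does not depend on $\eta$. Taking $\eta=1/(2C)$ closes the induction. ∎

### B.3 The Efron–Stein Inequality for Hidden Units

**Theorem 2 (Additivity of content).** *Let Assumptions 1–4 hold, and let $S$ be any set of units with $o\notin S$.*

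*(i) (Joint interventions) $\mathrm{ST}^c_{\rm swap}(S)\asymp\mathrm{ST}^c_{\rm zero}(S)\asymp\Gamma(S)$.*

*(ii) (No better replacement) Let $\widetilde Y$ be a function of $(X,\xi_{S^c},\zeta)$, where $\zeta$ is auxiliary randomness and this triple is independent of $\xi_S$. Then $\mathbb E(Y-\widetilde Y)^2\gtrsim\Gamma(S)$. In particular, both raw indices of $S$ are $\gtrsim\Gamma(S)$. This holds for any donor-matching rule that does not use the recipient's noise.*

*(iii) (Single units) $\mathrm{ST}_{\rm swap}(g)\asymp\mathrm{ST}_{\rm zero}(g)\asymp\gamma_g$ for every $g\ne o$.*

*Proof.* We have $s^2\le\operatorname{Var}Y\lesssim1$, so the normalization of the indices is immaterial.

*Step 1 (claim (i)).* Let $\Pi$ project onto the coordinates in $S$. Zeroing $S$ is the edit $W'=W(I-\Pi)$, for which $\operatorname{tr}(A^\top GA)=\Gamma(S)$.

For the swap, regard the recipient and donor as one network with $2K$ units. Its input satisfies Assumption 3 by tensorization. The swap is the edit

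$$
\begin{pmatrix}W&0\\0&W\end{pmatrix}\ \longrightarrow\ \begin{pmatrix}W(I-\Pi)&W\Pi\\0&W\end{pmatrix}.
$$

The new matrix is layered and has norm at most $2B$. Recentring leaves the donor unchanged, and the quadratic form equals $2\Gamma(S)$. Theorem 1 applies in both cases.

*Step 2 (claim (ii)).* Let $\bar Y$ be the average of $Y$ over $\xi_S$. Then $\|Y-\widetilde Y\|_2\ge\|Y-\bar Y\|_2$. The entries of $\nabla_SY$ are the polynomials $J_{og}=T_{og}d_g$. By (4) and Lemma 3(ii),

$$
s^2\|\nabla_SY\|_2^2=\mathbb E[(Y-\bar Y)\,\mathcal L_SY]\lesssim\|Y-\bar Y\|_2\,\|\nabla_SY\|_2 .
$$

Hence $\|Y-\bar Y\|_2^2\gtrsim\sum_{g\in S}\|T_{og}d_g\|_2^2\gtrsim\Gamma(S)$ by Lemma 2. An intervention that overwrites $h_S$ removes all dependence on $\xi_S$, which gives the claim about raw indices.

*Step 3 (claim (iii)).* The lower bounds follow from (ii). Either raw intervention adds a random amount $\tau$ to $h_g$, and $\|\tau\|_p\lesssim1$ by (3) and Assumption 2. If $w$ is column $g$ of $W$, this is the same as replacing $\omega$ by $\omega+\tau w$. With $P=T_{og}$, the output changes by

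$$
\int_0^\tau P\big(d(\omega+tw)\big)\,dt .
$$

Lemma 1 gives $|d(\omega+tw)-d(\omega)|\lesssim|t|$. By Taylor's formula for the polynomial $P$, the absolute change is $\lesssim\sum_{r\le L}|\partial^rP|\,|\tau|^{r+1}$, where $\partial^rP$ is the tensor of formal derivatives at $d(\omega)$. Lemma 3(ii) and $r$ applications of Lemma 3(i) give

$$
\|\partial^rP\|_4^2\le\sum_{i_1,\dots,i_r}\|\partial_{i_1}\cdots\partial_{i_r}P\|_4^2\lesssim\gamma_g .
$$

The Cauchy–Schwarz inequality finishes the proof. ∎

**Corollary 1 (Certified and near-optimal pruning).** *Under Assumptions 1–4, the following hold for sets not containing $o$.*

*(i) If $S$ is the union of groups $S_1,\dots,S_m$, then*

$$
\mathrm{ST}^c_{\rm zero}(S)\lesssim\sum_j\min\{\mathrm{ST}_{\rm swap}(S_j),\mathrm{ST}_{\rm zero}(S_j)\}.
$$

*(ii) Remove the $m$ units lowest in $\mathrm{ST}_{\rm swap}$, in $\mathrm{ST}_{\rm zero}$ or in $\gamma$, and recentre. The mean squared error is $\lesssim$ that of any network obtained by removing any $m$ units and retraining the rest.*

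*(iii) Let $\widehat\gamma_g$ be the median of $T_{og}^2$ over $M\ge8\log(K/\alpha)$ independent runs. With probability at least $1-\alpha$, we have $\mathrm{ST}^c_\bullet(S)\asymp\sum_{g\in S}\widehat\gamma_g$ for all $S$ simultaneously.*

*Proof.* Claim (i) follows from Theorem 2(i)–(ii) and $\Gamma(S)\le\sum_j\Gamma(S_j)$.

For (ii), Theorem 2(iii) shows that the selected set $S$ satisfies $\Gamma(S)\lesssim\Gamma(S')$ for every competitor $S'$ of size $m$. Apply Theorem 2(i) to $S$ and Theorem 2(ii) to $S'$.

For (iii), Lemma 3(iii) and Markov's inequality give a uniform $t>0$ such that $T_{og}^2\in[t^2\gamma_g,8\gamma_g]$ with probability at least $3/4$. By Hoeffding's inequality, the median leaves this interval with probability at most $e^{-M/8}$. Take a union bound over $g$. ∎

**Corollary 2 (Non-Gaussian outputs force an influential unit).** *Under Assumptions 1–4, suppose $X$ is Gaussian. Let $\beta$ be the total variation distance between the law of $Y$ and the normal law with the same mean and variance. Then $\max_{g\ne o}\mathrm{ST}_{\rm swap}(g)\gtrsim\beta^4$.*

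*Proof.* For a $C^2$ function $f$ of a standard Gaussian vector, with finite fourth moment, Chatterjee (2009, Theorem 2.2) bounds this distance by

$$
2\sqrt5\,(\mathbb E|\nabla f|^4)^{1/4}\,(\mathbb E\|\nabla^2f\|_{\rm op}^4)^{1/4}/\operatorname{Var}f .
$$

Assumption 3 gives $\operatorname{Cov}\omega\preceq B^2I$, and (2) gives $\|\nabla^2Y\|_{\rm op}\lesssim\max_g|T_{og}|$. Therefore

$$
\beta^4\lesssim\sum_g\|T_{og}\|_4^4\lesssim\sum_g\gamma_g^2\lesssim\max_g\gamma_g ,
$$

where we used Lemma 3(ii) and $\sum_g\gamma_g\lesssim1$. Apply Theorem 2(iii). ∎

### B.4 Noiseless Networks

**Theorem 3 (Certificates without noise).** *Let $s=0$ and let Assumptions 1–3 hold. There is $C_0=C_0(\sigma,B,L)$ with the following properties.*

*(i) (Chain scores) Put $H_{ki}=\|T_{ki}\|_{2^L}^2$ and $\pi_g=\sum_{r=1}^{L-1}(H^r)_{og}$. Then $\sum_g\pi_g\le C_0$, and for every $S$ not containing $o$,*

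$$
\mathbb E(Y-Y^c_{{\rm zero},S})^2\le C_0\sum_{g\in S}\pi_g .
$$

*(ii) (Scores from a noisy copy) Fix $t\in(0,1]$, and let $G_t$ be computed on the recentred copy of the network with noise level $t$. Every recentred edit of the noiseless network with layered $W'$ and $\|W'\|_{\rm op}\le B$ satisfies*

$$
\mathbb E(Y-Y')^2\le C_0t^2+C(\sigma,B,L,t)\operatorname{tr}(A^\top G_tA).
$$

*Proof.* In this proof $C_0$ is independent of the noise level and may depend on $p$. For any noise level in $[0,1]$, both $\omega$ and $(X,\xi)$ have Poincaré constant at most $B^2+1$. Thus (2), (3), (9) and Lemma 1 hold uniformly in the noise level.

*Step 1 (row sums).* Since $\partial_jT_{ki}=T_{kj}T_{ji}$, inequality (3) gives

$$
\|T_{ki}\|_p^2\le2(\mathbb ET_{ki})^2+C_0\sum_j\|T_{kj}\|_{2p}^2\|T_{ji}\|_{2p}^2 .
$$

Only $j$ with $\ell(i)<\ell(j)<\ell(k)$ contribute. Define

$$
M_r(p)=\max_k\sum_{i:\ \ell(k)-\ell(i)\le r}\|T_{ki}\|_p^2 .
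$$

We have $M_0=0$, and $\sum_iT_{ki}^2\le C_0$ pointwise. Hence $M_r(p)\le C_0(1+M_{r-1}(2p)^2)$, and so

$$
\sum_i\|T_{ki}\|_p^2\le C_0\qquad\text{for every }k. \tag{15}
$$

In particular $H$ has bounded row sums, and $\sum_g\pi_g\le C_0$.

*Step 2 (claim (i)).* For deletion, $Q_{kj}=T_{kj}\mathbf 1_{\{j\in S\}}$. By (3) and (9),

$$
\|\Delta_k\|_p^2\le C_0\Big(\sum_{g\in S}\|T_{kg}\|_p^2+\sum_i\|T_{ki}\|_{2p}^2\|\Delta_i\|_{2p}^2\Big).
$$

Start at $k=o$ and $p=2$, and iterate. Each iteration lowers the layer, and $\Delta_i=0$ in the first layer. No exponent exceeds $2^L$, and the resulting sum is the stated one.

*Step 3 (claim (ii)).* Compare a noisy and a noiseless network with the same weights and the same means. Their difference $\Delta_k$ is a centred function of $(X,\xi)$. Its $\xi$-gradient has norm at most $C_0t$. Its $X$-gradient is given by (9) with $A=0$. Therefore

$$
\|\Delta_k\|_p^2\le C_0\Big(t^2+\sum_i\|T_{ki}\|_{2p}^2\|\Delta_i\|_{2p}^2\Big),
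$$

and (15) gives $\|\Delta_k\|_p\le C_0t$ by induction on the layer. Apply this to the weights $W$ and to the weights $W'$. Apply Theorem 1 to the two noisy networks, and use the triangle inequality. ∎

## C Necessity of the Hypotheses

**Proposition 1 (Four failures of additivity).** *Take $\sigma=\tanh$ and $L\le4$, and make any one of the following changes:*

*(a) omit recentring;*

*(b) replace Assumption 3 by a bound on $\|\operatorname{Cov}\omega\|_{\rm op}$;*

*(c) set $s=0$;*

*(d) bound the row norms of $W$ instead of its operator norm.*

*Then there are networks satisfying the remaining hypotheses with fixed constants, and sets $S$, such that $\sum_{g\in S}(\mathrm{ST}_{\rm swap}(g)+\mathrm{ST}_{\rm zero}(g))\to0$ while the joint zero index of $S$ stays bounded below. In case (a), so does the joint swap index.*

*Proof.* Each occurrence of $\xi$ below is a separate noise coordinate. For a bounded variable $Z$, the function $\theta\mapsto\mathbb E\sigma(Z+s\xi+\theta)$ is analytic. It determines the law of $Z$, because the Fourier transforms of $\sigma'$ and of the Gaussian have no zeros. Two different laws therefore give equal values only on a discrete set of $\theta$.

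(a) Let $x_1,\dots,x_n$ be independent standard Gaussians, and put

$$
h_j=\sigma(x_j+s\xi),\qquad h_j^*=\sigma(x_j+s\xi),\qquad w_j=\sigma(h_j+h_j^*+\theta+s\xi),
$$

$$
y=n^{-1/2}\sum_j(w_j-\mathbb Ew_j)+s\xi,\qquad Y=\sigma(y)+s\xi .
$$

For $\theta\in[0,1]$, Assumptions 1–4 hold with fixed constants. Let $S$ consist of the units $h_j^*$ with $j\le m=\lceil n^{3/4}\rceil$. A single intervention changes $Y$ by at most $2/\sqrt n$, so the single-unit indices sum to $O(n^{-1/4})$.

Since $\operatorname{Cov}(h_j,h_j^*)>0$, both swapping and zeroing change the variance of $h_j+h_j^*$. Fix $\theta$ so that both change $\mathbb Ew_j$. Either joint intervention then shifts $y$ by $cm/\sqrt n+o_P(1)$ with $c\ne0$, and the new value of $\sigma(y)$ tends to a constant. The clean $y$ has a nondegenerate Gaussian limit, so the joint index stays bounded below.

(b) Use two copies of the first two layers in (a), with separate inputs $x_j$, and let $y$ sum over both copies. Draw one fair sign $\epsilon$. Drive $h_j^*$ by $\epsilon x_j$ in the first copy and by $-\epsilon x_j$ in the second. Then $\operatorname{Cov}X\preceq I$.

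Let $\mu_\pm$ be the mean of $w_j$ under the drive $\pm x_j$. The two signs give different variances of $h_j+h_j^*$, so we may fix $\theta$ with $\mu_+\ne\mu_-$. Given either value of $\epsilon$, the clean $y$ has a centred Gaussian limit.

Zero $m$ of the units $h_j^*$ in the first copy. The single-unit indices again sum to $O(n^{-1/4})$. Because $\mathbb Eh_j^*=0$, recentring leaves the second-layer biases unchanged. After recentring, $y$ is shifted by

$$
\frac m{\sqrt n}\Big(\frac{\mu_++\mu_-}2-\mu_\epsilon\Big)+o_P(1),
$$

which saturates it for both signs.

(c) Let $h_0=h_1=h_2=\sigma(x)$ for one standard Gaussian $x$, and set

$$
Y=h_0+\sigma(h_1+h_2-2h_0)-\sigma(h_1-h_0)-\sigma(h_2-h_0).
$$

No intervention on $h_1$ alone or on $h_2$ alone changes $Y$. Zeroing both adds $2\sigma(h_0)-\sigma(2h_0)$, which is almost surely nonzero. All means remain zero by symmetry, so recentring has no effect.

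(d) Let $h_0=\sigma(x+s\xi)$, let $h_j=\sigma(h_0+s\xi)$ for $1\le j\le n$, and put $Y=n^{-1}\sum_{j\ge1}h_j+s\xi$. For $S=\{1,\dots,n\}$, the single-unit indices sum to $O(1/n)$. The recentred deletion error is at least $\operatorname{Var}\mathbb E[h_1\mid h_0]>0$. ∎
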